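\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Efficiency of False-name-proof Auctions with Bid Withdrawal\\
for Submodular Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auction is {\em false-name-proof with withdrawal (FNPW)} if no agent gains
by bidding under several names and then abandoning some of them. The VCG
mechanism is FNPW for gross substitutes, but not for all submodular
valuations. For submodular bidders and $m$ items, we give a randomized
mechanism that obtains a $1/(12\lceil\sqrt m\,\rceil)$ fraction of the optimal
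welfare. It is FNPW in expectation, provided that winners pay before its
lottery is drawn. Up to polylogarithmic factors, this ratio is optimal among
anonymous, pay-only FNPW mechanisms that draw the recipients of different
items independently, and mixtures of them. This class includes the
deterministic mechanisms. With arbitrarily correlated lotteries, the ratio is
still at most $\tilde O(m^{-1/8})$. Both impossibility results hold even if
every valuation is either additive or a coverage valuation within one percent
of a unit-demand valuation.
\end{abstract}

\section{Introduction}

A bidder in an online auction can usually open as many accounts as she likes.
Yokoo {\em et al.}~\cite{YSM04} called a mechanism {\em false-name-proof
(FNP)} if she can never do better than to submit one truthful bid. Guo and
Conitzer~\cite{GC12} pointed out that an account that is free to open is also
free to abandon. They called a mechanism {\em false-name-proof with withdrawal
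(FNPW)} if one truthful bid remains optimal when some of the bidder's accounts
may refuse to pay and give up what they won.

Two of their results mark the ends of a wide range. If the combined valuation
of every group of agents is submodular, then the VCG mechanism is FNPW, and no
efficiency is lost. This covers gross substitutes~\cite{LLN06}. For general
valuations on $m$ items, deterministic FNPW mechanisms (under an independence
condition) guarantee only a $\frac1m$ fraction of the optimal welfare. The
proof of the second result uses an agent for whom all items are perfect
complements.

This paper studies the standard model of bidders without complementarities, in
which {\em each agent's own} valuation is submodular. Neither result applies
here. In particular, VCG can be manipulated, as the following adaptation of
examples in~\cite{GC12,LLN06} shows.

\begin{example}\label{ex:vcg}
There are three items $A,B,C$. Agent $1$ has two needs, each worth $4$. Item
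$A$ meets the first, $B$ meets the second, and $C$ meets both. Agent $2$ wants
only $C$, with value $3$. Agent $3$ wants only $A$, with value $1$. All three
valuations are submodular.

Under VCG, agent $1$ wins $\{A,B\}$ and agent $2$ wins $C$. To win $A$, agent
$3$ would have to pay $3$.

Suppose that agent $3$ adds a second identity, which bids $5$ on $B$. Agent
$1$ now moves to $C$. The first identity of agent $3$ wins $A$ at price $0$,
and the second wins $B$ at price $2$. She abandons the second identity and
keeps $A$ for nothing.
\end{example}

The known FNPW mechanisms for general valuations are Set, Minimal Bundle, and
maximum marginal value item pricing (MMVIP)~\cite{Yokoo03,GC12}. They resist
this manipulation, but a single flexible bidder makes all three inefficient.

\begin{example}\label{ex:flexible}
For each item there is an agent who wants only that item, with value $1$. One
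further agent has value $2$ for every nonempty bundle. In all three mechanisms
the single-item agents face price $2$ and win nothing. The welfare is $2$,
while the optimum is $m+1$.
\end{example}

One might hope that a better design would recover a constant fraction of the
optimal welfare, at least for valuations close to gross substitutes. We show
that no anonymous, pay-only FNPW mechanism does so, however it randomizes and
however much it computes. We also show that lotteries reduce the loss from
order $m$ to order $\sqrt m$. For lotteries that are independent across items,
this is the best possible order, up to polylogarithmic factors.

\section{Related Research and Contributions}

Efficient FNP mechanisms do not exist for general valuations~\cite{YSM04}.
Iwasaki {\em et al.}~\cite{Iwasaki10} bounded the worst-case efficiency ratio
of deterministic FNP mechanisms by $\frac{2}{m+1}$, and Guo and
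Conitzer~\cite{GC12} obtained $\frac1m$ for FNPW. Both bounds assume
independence of irrelevant goods (IIG), and both rely on complementarities.
Lehmann {\em et al.}~\cite{LLN06} showed that VCG is FNP for gross substitutes
and can fail to be FNP for submodular bidders. Their example concerns VCG
only. Other work keeps VCG and bounds its welfare when bidders do use false
names, under weaker solution concepts~\cite{AV14,GT22}. Recent results on
Sybil-proofness treat a single good~\cite{Pan24} and clinching auctions for a
divisible good~\cite{Zhang26}. For submodular bidders, we know of no earlier
FNP or FNPW mechanism with a ratio of larger order than $\frac1m$, and of no
earlier bound that excludes a constant ratio.

Our results concern anonymous, pay-only mechanisms and risk-neutral agents. We
call a mechanism {\em itemwise} if it draws the recipients of different items
independently. Deterministic mechanisms are itemwise, and so is the rounding
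scheme that Dughmi {\em et al.}~\cite{DRY11} use for coverage valuations.

\begin{itemize}
\item Every mixture of itemwise FNPW mechanisms has worst-case efficiency
ratio $\tilde O(m^{-1/2})$ for submodular bidders (Theorem~\ref{th:itemwise}).
\item Every FNPW mechanism, with arbitrary lotteries, has ratio
$\tilde O(m^{-1/8})$ for submodular bidders (Theorem~\ref{th:general}).
\item The {\em shares and tickets (ST)} mechanism is a mixture of two itemwise
FNPW mechanisms. Its ratio for submodular bidders is at least
$1/(12\lceil\sqrt m\,\rceil)$ (Theorems~\ref{th:stfnpw} and~\ref{th:stratio}).
It requires that winners pay or withdraw before the items are drawn.
\end{itemize}

The two impossibility results assume neither IIG nor symmetry over items. For
any fixed $\eps>0$, they hold when every valuation is additive or within a
factor $1+\eps$ of unit demand. At $\eps=0$, VCG is FNPW and efficient on this
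type space. Thus the positive result of~\cite{GC12} has no approximate
version. We do not determine the exact exponent for correlated lotteries.

\begin{table}[ht]
\centering
\caption{Worst-case efficiency ratios of anonymous, pay-only FNPW mechanisms}
\medskip
\begin{tabular}{|l|l|c|c|}
\hline
Valuations & Mechanisms & Achieved & Upper bound\\
\hline
Gross substitutes & deterministic & $1$ \cite{GC12,LLN06} & $1$\\
General & deterministic, IIG & $1/m$ \cite{Iwasaki10,GC12} & $1/m$ \cite{GC12}\\
\hline
Submodular & mixtures of itemwise & $\Omega(m^{-1/2})$ & $\tilde O(m^{-1/2})$\\
Submodular & all randomized & $\Omega(m^{-1/2})$ & $\tilde O(m^{-1/8})$\\
\hline
\end{tabular}
\end{table}

Polynomial lower bounds on the loss of truthful submodular auctions are known
when the number of value queries is limited~\cite{Dobzinski11,DV11}. Ours come
from incentives alone. Several of our tools have earlier sources. That FNPW
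makes utilities fall as agents are added is observed in~\cite{GC12}. Immorlica
{\em et al.}~\cite{IMM08} bounded cross-monotonic cost sharing by symmetrizing
and passing to subpopulations, and Pan {\em et al.}~\cite{Pan24} used many
identical bids to pin down utilities. Our mechanism combines MMVIP~\cite{GC12}
with the multi-unit Vickrey auction, which is FNP under decreasing marginal
values~\cite{SYM99}. It uses the multilinear extension~\cite{CCPV11}, and the
principle, familiar from submodular maximization~\cite{KMVV13}, that a random
sample leaves few items of large marginal value.

\section{Formalization}\label{sec:formal}

Our notation is as follows.

\begin{itemize}
\item $G=\{1,\ldots,m\}$ is the set of items. We write $S+j$ for $S\cup\{j\}$
and $S-j$ for $S\setminus\{j\}$.
\item A {\em type} is a nondecreasing valuation $v:2^G\to[0,\infty)$ with
$v(\emptyset)=0$. Its marginal values are $v(j\mid S)=v(S+j)-v(S)$. It is
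{\em submodular} if they are nonincreasing in $S$.
\item A {\em coverage} valuation is given by a finite set of nonnegatively
weighted elements, of which each item covers some. Then $v(S)$ is the weight
covered by $S$. Coverage valuations are submodular and closed under addition.
\item For $x\in[0,1]^G$, $F_v(x)$ is the expected value of a bundle that
contains each item $j$ independently with probability $x_j$.
\item A {\em profile} is a finite sequence of bids from a type space $\Theta$.
We write $O+O'$ for the sum of two multisets of bids.
\end{itemize}

A mechanism maps each profile to a lottery over allocations $(B_i)$ and to
payments $(p_i)$. Items may stay unallocated. If payments are random, $p_i$
denotes the expectation. Utility is expected value minus payment. We consider
only mechanisms with the following properties.

\begin{itemize}
\item {\em Pay-only:} $p_i\ge0$.
\item {\em Anonymity up to ties:} the utility of a truthful agent depends only
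on her type $v$ and the multiset $O$ of other bids. We denote it by $u(v,O)$.
\item {\em Individual rationality:} $u(v,O)\ge0$.
\end{itemize}

The deterministic mechanisms of~\cite{GC12} have all three properties. The next
definition is the one in~\cite{GC12}, with values taken in expectation.

\begin{definition}{\bf FNPW.}\label{def:fnpw}
A mechanism is FNPW if, for every $v\in\Theta$, every profile, and every
partition of its bids into three possibly empty parts $O,Y,Z$,
\[
u(v,O)\ \ge\ \E\Big[v\Big(\bigcup_{i\in Y}B_i\Big)\Big]-\sum_{i\in Y}p_i .
\]
\end{definition}

Here an agent who faces $O$ submits $Y$ and $Z$, keeps $Y$, and withdraws $Z$.
The case $|Y|=1$, $Z=\emptyset$ is strategy-proofness.

The definition describes the following order of events. The mechanism
announces each bid's chances and payment, each bid then pays or withdraws, and
the lottery is drawn last. No deposit is collected and nothing is reallocated.
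Immunity to withdrawal {\em after} the draw is a stronger requirement. Our
impossibility results therefore apply to it, but we do not claim it for our
mechanism.

\begin{definition}{\bf Itemwise mechanisms.}
A mechanism is itemwise if, at every profile, the recipients of the $m$ items
are mutually independent. A {\em mixture} selects one mechanism at random,
independently of the bids, and runs it.
\end{definition}

A mixture of FNPW mechanisms is FNPW, even if the selection is announced in
advance. The {\em worst-case efficiency ratio} is the infimum, over profiles
with positive optimal welfare, of expected welfare divided by optimal welfare.

We will repeatedly use two consequences of Definition~\ref{def:fnpw}. All
proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:basic}
In an FNPW mechanism, $u(v,O+O')\le u(v,O)$. If $O$ contains $n$ copies of an
additive type $w$, then $u(w,O)\le w(G)/(n+1)$.
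\end{lemma}

\section{Worst-Case Efficiency Ratio for Submodular Bidders}\label{sec:bounds}

\begin{definition}{\bf The type space $\Theta_\eps$.}
For $0<\eps\le1$, $\Theta_\eps$ consists of the additive valuations and the
coverage valuations $v$ that satisfy $v(G)\le(1+\eps)\,v(\{j\})$ for every
item $j$.
\end{definition}

A valuation of the second kind is within a factor $1+\eps$ of that of an agent
who wants one item and does not care which.

The plan is to force every FNPW mechanism to fail as the three mechanisms do
in Example~\ref{ex:flexible}. We construct an agent of small total value who
can be steered, by a suitable additive competitor, into wanting one specified
item. When she is steered to item $j$, the mechanism cannot sell $j$ to a low
bid, since she would submit that bid herself. By Lemma~\ref{lem:basic}, adding
agents cannot help the low bid. So when all the competitors are present
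together, almost no item can be sold to a low bid.

\subsection{A coverage valuation that can be steered}

Let $r=\lceil\log_2m\rceil$, and let $d$ be a prime with $2r^3\le d\le4r^3$.
Let $\Omega=\mathbb F_d\times\mathbb F_d$. A {\em codeword} is the graph of a
polynomial over $\mathbb F_d$ of degree less than $r$, as in a Reed--Solomon
code. There are $d^r\ge m$ codewords. Each has $d$ points, and any two share
fewer than $r$ points.

\begin{definition}{\bf Steerable valuation.}\label{def:steer}
Take disjoint nonempty sets of items $P_\omega$ ($\omega\in\Omega$), called
{\em pools}, with union $P$. Take a set $\Lambda\subseteq G\setminus P$ of
{\em targets}, with a distinct codeword $C_j$ for each $j\in\Lambda$. Take a
number $k$ with $2\le k\le m$.

Let $Q\subseteq\Omega$ contain each point independently with probability
$k^{-1/d}$. An item of $P_\omega$ covers $Q$ if $\omega\notin Q$. A target $j$
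covers $Q$ if $C_j\subseteq Q$. Other items cover nothing. Define
\[
\kappa(S)=3k\cdot\Pr[\text{some item of $S$ covers $Q$}].
\]
\end{definition}

This is a coverage valuation. We write $R(S)=3k-\kappa(S)$ for the uncovered
weight, and $H(S)=\{\omega:S\cap P_\omega\ne\emptyset\}$ for the pools that
$S$ meets. A target $j$ is {\em close} to $S$ if $|C_j\cap H(S)|>d/r$. For a
codeword $C$, let $P_{-C}=\bigcup_{\omega\notin C}P_\omega$.

\begin{lemma}\label{lem:steer}
For every bundle $S$ and target $j$, the following hold.
\begin{enumerate}
\item[(a)] $\kappa(j\mid S)\le3$. If $|H(S)|\ge d$, then $R(S)\le3$.
\item[(b)] If $H(S)\subseteq C_j$, then no target other than $j$ is close to
$S$. If $|H(S)|\le d$, then fewer than $2r$ targets are close to $S$.
\item[(c)] If $j$ is not close to $S$, then $\kappa(j\mid S)\le2R(S)/k$.
\item[(d)] If $i\in P_\omega$ and $\omega\notin H(S)$, then
$\kappa(i\mid S)\ge R(S)/(2d)$.
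\item[(e)] If $j\notin S$ and $H(S)\subseteq C_j$, then
$\kappa(j\mid S)\ge3\,(1-2|S\cap\Lambda|/k)$.
\end{enumerate}
\end{lemma}

For instance, suppose that the agent holds one item from each pool of $C_j$
and nothing else. Then $j$ is worth $3$ to her, and every other target is
worth at most $6/k$. To steer her to $j$, we will make $P_{-C_j}$ expensive.
Since there are only $d^2$ pools, the competitors who do so can have small
total value.

\subsection{Testing one item}\label{sec:test}

A mechanism might protect a low bid on $j$ by punishing the steered agent
whenever such a bid appears. We rule this out with a long ladder of low bids.
The agent's utility is bounded, so most steps of the ladder carry almost no
punishment.

Fix an FNPW mechanism and positive integers $N$ and $n$. For $0\le g\le N$,
let $t_g=1+g/N$, and let $\mu_{j,g}$ be the additive type that values item $j$
at $t_g$ and all other items at $0$. Let $L_g$ consist of $n$ copies of
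$\mu_{j,g'}$ for every $j\in G$ and every $0\le g'\le g$. Given a multiset
$\mathcal B$ of further bids and $g<N$, the {\em full profile} is
\[
I_g=\mathcal B+L_g+L_g ,
\]
listed in any fixed order. Its optimal welfare is at least $m$.

For each $j$ and $g'\le g$, select the $n$ copies of $\mu_{j,g'}$ in
$L_g+L_g$ that are most likely to receive $j$ at $I_g$. Let $Y_j$ be the set
of selected bids on $j$, and let $z_j$ be the probability that one of them
receives $j$. The bids of $L_g+L_g$ on item $j$ contribute at most
$\min\{2,4z_j\}$ to the expected welfare. By individual rationality, the bids
in $Y_j$ pay at most $t_gz_j$ in total.

Now suppose that $\mathcal B$ contains a bid $v$ and, in addition, $n$ copies
of an additive type $w$, called a {\em guard}. Let $E_g$ consist of $L_g$ and
$n$ copies of $w$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:ladder}
\Delta_g:=u(v,E_g)-u(v,E_{g+1})\ge0
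\qquad\text{and}\qquad \sum_{g<N}\Delta_g\le v(G).
\end{equation}
The {\em test profile} for item $j$ is $E_g+v+\mu_{j,g+1}$. At this profile,
let $B$ be the bundle of the bid $v$. Let $D$ be the event that the bid
$\mu_{j,g+1}$ receives $j$, and let $x=\Pr[D]$.

\begin{lemma}\label{lem:test}
Let $\eta=\max\{2N,w(G)\}/(n+1)$. Then
\begin{enumerate}
\item[(a)] $z_j\le x+\eta$;
\item[(b)] $\E[v(j\mid B)\,\one_D]\le2x+\Delta_g$;
\item[(c)] $\E[w(B)]\le v(G)-u(v,E_{g+1})+\eta$.
\end{enumerate}
\end{lemma}

\subsection{The two bounds}

It remains to show that, at the test profile, the steered agent rarely holds
many targets or an item of $P_{-C_j}$. For itemwise mechanisms we show that
she can obtain almost her whole value at a polylogarithmic price. She
therefore pays too little to take much from the guards.

\begin{theorem}\label{th:itemwise}
Let $0<\eps\le1$ and $\Theta\supseteq\Theta_\eps$. Every mixture of itemwise
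FNPW mechanisms on $\Theta$ has worst-case efficiency ratio
\[
O\!\left(\frac{\log^{10}m+1/\eps}{\sqrt m}\right).
\]
In particular, this holds for deterministic FNPW mechanisms and for all
distributions over them.
\end{theorem}

With correlated lotteries, a mechanism could charge the agent a large amount
for a higher probability of being served, and add many targets at no extra
cost. We then use a different argument. We give her a small value for a large
supply of {\em filler} items. Since the other bids do not distinguish fillers
from targets, she can change her report so as to exchange one for the other.
Truthfulness then limits the number of targets she holds.

\begin{theorem}\label{th:general}
Let $0<\eps\le1$ and $\Theta\supseteq\Theta_\eps$. Every FNPW mechanism on
$\Theta$ has worst-case efficiency ratio
\[
O\!\left(\frac{\log^{6}m}{\eps\,m^{1/8}}\right).
\]
\end{theorem}

The constants hidden in both theorems are absolute. The number of bids is not
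restricted, and the proofs use profiles with many bids.

\section{Shares and Tickets Mechanism}\label{sec:st}

In this section all types are submodular. MMVIP prices an item at the largest
marginal value that any other agent could have for it. For a submodular agent
this is her value for the item alone, which is why one flexible agent can
block every sale. We offer each agent a small random sample of all the items,
and we make sure that it costs at most half as much as a claim on any single
item. An agent whom the sample would satisfy then has no use for such claims,
and need not block them.

Let $K=\lceil\sqrt m\,\rceil$. We sell $K$ identical {\em shares}, and one
{\em ticket} for each item. A share adds $\frac1{2K}$ to its holder's
probability of receiving each item. The ticket for $j$ adds $\frac12$ to her
probability of receiving $j$. The items are drawn independently, and any
unsold or withdrawn probability stays with the seller.

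A {\em purchase} $(\ell,S)$ consists of $\ell\in\{0,\ldots,K\}$ shares and the
tickets for the items in $S$. Its value to agent $i$, who reports $v_i$, is
\[
f_i(\ell,S)=F_{v_i}\big(\tfrac{\ell}{2K}\one_G+\tfrac12\one_S\big).
\]
From her report we compute $K$ {\em share bids} and $m$ {\em ticket bids}:
\begin{align*}
a_{i\ell}&=f_i(\ell,\emptyset)-f_i(\ell-1,\emptyset) &&(1\le\ell\le K),\\
b_{ij}&=\min\big\{f_i(0,\{j\}),\ 2\big(f_i(1,\{j\})-f_i(1,\emptyset)\big)\big\}
&&(j\in G).
\end{align*}
Submodularity gives $a_{i1}\ge\cdots\ge a_{iK}\ge0$.

\begin{definition}{\bf Shares and tickets mechanism (ST).}
\begin{itemize}
\item {\em Prices.} Let $q_1(O)\le\cdots\le q_K(O)$ be the $K$ highest share
bids of the agents in $O$. An agent who faces $O$ is offered the purchase
$(\ell,S)$ at the price
\[
\chi(\ell,S,O)=\sum_{t=1}^{\ell}q_t(O)
+\sum_{j\in S}\max\Big\{2q_1(O),\ \max_{h\in O}b_{hj}\Big\}.
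\]
All prices are $0$ if $O$ is empty.
\item {\em Quotas.} The $K$ highest share bids of the whole profile are
{\em winning}. Ties are broken by agent index, and then in favor of smaller
$\ell$. Let $n_i$ be the number of winning share bids of agent $i$. Let $T_i$
be the set of items on which $i$ has the highest ticket bid, with ties broken
by agent index.
\item {\em Mechanism $\mathrm{ST}_0$} offers no tickets. Agent $i$ makes the
purchase $(n_i,\emptyset)$.
\item {\em Mechanism $\mathrm{ST}_1$} offers all purchases. Among her
utility-maximizing purchases, agent $i$ makes a most expensive one that
satisfies $\ell\le n_i$ and $S\subseteq T_i$.
\end{itemize}
ST runs $\mathrm{ST}_0$ with probability $\frac56$ and $\mathrm{ST}_1$ with
probability $\frac16$.
\end{definition}

The quotas ensure that nothing is oversold. They depend on the agent's own
report, so we must check that they never keep her from an optimal purchase.

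\begin{lemma}\label{lem:quota}
At the prices that agent $i$ faces, $(n_i,\emptyset)$ is optimal among
purchases without tickets. Among all purchases, some optimal one satisfies
$\ell\le n_i$ and $S\subseteq T_i$.
\end{lemma}

Hence both mechanisms are well defined, and each gives every agent a best
choice from a menu set by the other agents, as in the price-oriented,
rationing-free mechanisms of~\cite{Yokoo03}.

\begin{theorem}\label{th:stfnpw}
For submodular types, $\mathrm{ST}_0$ and $\mathrm{ST}_1$ are itemwise,
pay-only, anonymous up to ties, individually rational, and FNPW.
\end{theorem}

Let us return to Example~\ref{ex:flexible}, with $m$ large. One share almost
surely gives the flexible agent an item, so her ticket bids are
$2(1-\frac1{2K})^{m-1}$, which is nearly $0$. In $\mathrm{ST}_1$ every
single-item agent buys her ticket, at price $1/K$. In general we have the
following guarantee.

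\begin{theorem}\label{th:stratio}
For submodular types, the worst-case efficiency ratio of ST is at least
$1/(12\lceil\sqrt m\,\rceil)$.
\end{theorem}

Together with Theorem~\ref{th:itemwise}, this gives the following.

\begin{corollary}
For submodular types, and also for coverage types, the best worst-case
efficiency ratio of a mixture of itemwise FNPW mechanisms is
$\tilde\Theta(1/\sqrt m)$.
\end{corollary}

The incentives do not depend on the seller knowing that all types are
submodular. To extend ST to general types, offer nothing to an agent who faces
a nonsubmodular bid, and give a sole nonsubmodular bidder a best purchase from
her menu. At such profiles at most one bid is served, and its prices only rise
when bids are added. At all other profiles the proof of
Theorem~\ref{th:stfnpw} applies, whatever the manipulator's true type. So the
extension is FNPW for general valuations, and it keeps its guarantee at
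submodular profiles.

\section{Conclusion}

For submodular bidders, false-name-proofness with withdrawal costs anonymous,
pay-only mechanisms a polynomial factor in welfare, even arbitrarily close to
a type space on which it costs nothing. If winners pay before the lottery is
drawn, a factor $O(\sqrt m)$ suffices, and this is essentially optimal for
mixtures of itemwise mechanisms. Three questions remain open. The first is the
exact exponent for correlated lotteries, which lies between $\frac18$ and
$\frac12$. The second is whether a deterministic mechanism, or one that allows
withdrawal after the draw, can match ST. The third is whether FNP without
withdrawal also forces a polynomial loss for submodular bidders.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
An agent of type $v$ who faces $O$ can submit $v$ and $O'$, and withdraw $O'$.
This gives the first statement. For the second, consider the profile of $n+1$
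copies of $w$. Its welfare is at most $w(G)$, and payments are nonnegative. By
anonymity all copies have the same utility, which is therefore at most
$w(G)/(n+1)$. Now apply the first statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $\rho=k^{-1/d}$ and $H=H(S)$. The bundle $S$ fails to cover $Q$ exactly
when $H\subseteq Q$ and no target in $S$ covers $Q$.

(a) We have $\kappa(\{j\})=3k\rho^d=3$ and $R(S)\le3k\rho^{|H|}$.

(b) The first statement holds because two codewords share fewer than
$r\le d/r$ points. If $2r$ targets were close to $S$, inclusion--exclusion
would give
\[
|H|>2r\cdot\frac dr-\binom{2r}{2}r\ge2d-2r^3\ge d .
\]

(c) and (d). If a set $H'$ and a codeword $C$ satisfy $|C\cap H'|\le d/r$,
then
\begin{equation}\label{eq:far}
\rho^{|C\setminus H'|}\le k^{-1+1/r}\le2/k,
\end{equation}
because $k\le m\le2^r$. Condition on $H\subseteq Q$. The remaining points of
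$Q$ are still independent, and the event that no target in $S$ covers $Q$ is
decreasing in $Q$. Harris's inequality~\cite{Harris60} states that, under a
product measure, a decreasing event is nonnegatively correlated with every
decreasing event and nonpositively correlated with every increasing event.
Applied to the event $C_j\subseteq Q$, it gives
$\kappa(j\mid S)\le\rho^{|C_j\setminus H|}R(S)$, and (c) follows
from~\eqref{eq:far}. Applied to the event $\omega\notin Q$, it gives
$\kappa(i\mid S)\ge(1-\rho)R(S)$. This proves (d), since
$1-\rho\ge1-2^{-1/d}\ge1/(2d)$.

(e) The event $C_j\subseteq Q$ has probability $1/k$. Given this event, no
pool item in $S$ covers $Q$, and by~\eqref{eq:far} each target in $S$ covers
$Q$ with probability at most $2/k$. Take a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
At the test profile, let $p$ be the payment of the bid $v$ and $p'$ that of
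the bid $\mu_{j,g+1}$. Since $E_g+\mu_{j,g+1}$ is contained in $E_{g+1}$,
\begin{equation}\label{eq:testutility}
\E[v(B)]-p=u(v,E_g+\mu_{j,g+1})\ge u(v,E_{g+1}).
\end{equation}

(a) The bids of $I_g$ outside $Y_j$ contain a copy of $E_g+v$. So an agent of
type $\mu_{j,g+1}$ who faces $E_g+v$ can submit the rest of $I_g$ and keep only
$Y_j$. By FNPW,
\[
t_{g+1}x-p'=u(\mu_{j,g+1},E_g+v)\ge(t_{g+1}-t_g)z_j=z_j/N .
\]
An agent of type $\mu_{j,g}$ who faces $E_g+v$ can report $\mu_{j,g+1}$. By
Lemma~\ref{lem:basic}, $t_gx-p'\le2/(n+1)$. Subtracting gives
$x\ge z_j-2N/(n+1)$.

(b) An agent of type $v$ who faces $E_g$ can submit both $v$ and
$\mu_{j,g+1}$ and keep both. Hence
\[
u(v,E_g)\ge\E[v(B)]-p+\E[v(j\mid B)\one_D]-p'.
\]
Individual rationality gives $p'\le2x$. Now use~\eqref{eq:testutility}.

(c) An agent of type $w$ who faces $E_g+\mu_{j,g+1}$ can report $v$. By
Lemma~\ref{lem:basic}, $\E[w(B)]\le p+\eta$. By~\eqref{eq:testutility},
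$p\le v(G)-u(v,E_{g+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:itemwise}]
We may assume that $m$ is large and $\eps\ge1/\sqrt m$. We give a distribution
over full profiles on which every itemwise FNPW mechanism has expected welfare
$O(\sqrt m\,(\log^{10}m+1/\eps))$. The same bound then holds for every mixture.
As the optimal welfare is always at least $m$, the theorem follows.

\medskip\noindent{\em The profiles.}
Let $k=\lceil\sqrt m\,\rceil$. Take $d^2$ pools of $k$ items each, so that
$|P|=d^2k$. Make every other item a target, and assign distinct codewords to
the targets. Then relabel the items by a uniformly random permutation. Define
\[
v(S)=\frac{3k}{\eps}\,\one_{S\ne\emptyset}+\kappa(S),
\qquad
w_C(S)=60dr\Big(\frac{2|S|}{k}+|S\cap P_{-C}|\Big),
\]
with one guard $w_C$ for each codeword $C$ in use. All these types are in
$\Theta_\eps$. Put $U=3k/\eps+3k$, so that $v(G)\le U\le m^2$.

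Let $\mathcal B$ consist of $v$ and $n$ copies of every guard. Let $N=m^6$,
and take $n$ so large that $\eta\le m^{-2}$ for every guard. Choose $g$
uniformly from $\{0,\ldots,N-1\}$, independently of the permutation. The
profile is $I_g$. Now fix an itemwise FNPW mechanism. We write $E_g^C$ and
$\Delta_g^C$ for the objects of Section~\ref{sec:test} that belong to $v$ and
$w_C$.

\medskip\noindent{\em Two unlikely events.}
Call a multiset $E$ of bids {\em open} if there is a vector $y\in[0,1]^G$ with
$\sum_jy_j\ge2|P|$ such that
\begin{equation}\label{eq:open}
u(v',E)\ge F_{v'}(y|_A)-2\sum_{j\in A}y_j
\qquad\text{for all }v'\in\Theta_\eps\text{ and }A\subseteq G .
\end{equation}
Here $y|_A$ agrees with $y$ on $A$ and is $0$ elsewhere. For each open
multiset, fix one such vector $y^E$ in advance. It depends only on $E$ and the
mechanism.

The first event is that $\Delta_g^C>m^{-2}$ for some $C$.
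By~\eqref{eq:ladder}, its probability is at most $m\cdot Um^2/N\le1/m$.

The second event is that, for some $C$, the multiset $E=E_g^C$ is open and
some pool $P_\omega$ with $\omega\in C$ has $y^E$-mass less than $d^2/2$. To
bound its probability, fix $C$ and condition on $g$ and on the set $P_{-C}$.
These determine $E$, and hence $y^E$. Each $P_\omega$ with $\omega\in C$ is
still a uniformly random $k$-subset of $G\setminus P_{-C}$. The latter set has
$y^E$-mass at least $|P|$, so the expected mass of $P_\omega$ is at least
$k|P|/m\ge d^2$. The Chernoff bound $\Pr[X\le\E X/2]\le e^{-\E X/8}$ for sums
of $[0,1]$-valued terms remains valid for sampling without
replacement~\cite[Theorem~4]{Hoeffding63}. So the second event has probability
at most $md\,e^{-d^2/8}\le1/m$.

\medskip\noindent{\em If neither event occurs, then $\sum_jz_j<2|P|$.}
Suppose instead that $\sum_jz_j\ge2|P|$. Fix a target $j$, and let $C=C_j$ and
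$E=E_g^C$.

The bids of $I_g$ outside $\bigcup_iY_i$ contain a copy of $E$. So, for any
$A\subseteq G$, an agent who faces $E$ can submit the rest of $I_g$ and keep
$\bigcup_{i\in A}Y_i$. She pays at most $2\sum_{i\in A}z_i$. She receives each
$i\in A$ with probability at least $z_i$, independently across items. Thus $z$
satisfies~\eqref{eq:open}, and $E$ is open.

Each of the $d$ pools of $C$ then has $y^E$-mass at least $d^2/2\ge3r$. In each
of them choose a subset of mass between $3r$ and $3r+1$, and let $A$ be the
union of these subsets. The lottery $y^E|_A$ misses one of the $d$ pools with
probability at most $de^{-3r}\le dm^{-3}$. Otherwise its value under $v$ is at
least $U-3$, by Lemma~\ref{lem:steer}(a). Therefore~\eqref{eq:open} gives
\[
u(v,E)\ge U-3-Udm^{-3}-2d(3r+1)\ge U-4-8dr .
\]
At the test profile for $j$, Lemma~\ref{lem:test}(c) now yields
$\E[w_C(B)]\le4+8dr+\Delta_g^C+\eta\le10dr$. That is,
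\begin{equation}\label{eq:small}
\E\Big[\frac{2|B|}{k}+|B\cap P_{-C}|\Big]\le\frac16 .
\end{equation}

By Lemma~\ref{lem:steer}(e), every bundle $S$ with $j\notin S$ satisfies
\[
v(j\mid S)\ge3\Big(1-\frac{2|S|}{k}-|S\cap P_{-C}|\Big).
\]
(If $S$ meets $P_{-C}$, the right side is at most $0$.) On the event $D$ we
have $B=B-j$. Since the mechanism is itemwise, $B-j$ is independent of $D$.
With~\eqref{eq:small} we obtain $\E[v(j\mid B)\one_D]\ge\frac52x$. Parts (b)
and (a) of Lemma~\ref{lem:test} give $x\le2\Delta_g^C$ and $z_j\le3m^{-2}$.

This holds for every target $j$. Hence $\sum_jz_j\le|P|+1<2|P|$, a
contradiction.

\medskip\noindent{\em Welfare.}
The single-item bids contribute at most $8|P|$ if neither event occurs, and at
most $2m$ always. Their expected contribution is thus at most $8|P|+4$. The
bid $v$ contributes at most $6k/\eps$. All guards together contribute at most
$60dr(2m/k+|P|)$. Since $d=O(r^3)$, the total is
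$O(\sqrt m\,(\log^{10}m+1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
We may assume that $m$ is large. Restrict the mechanism to $\Theta_\eps$, which
is closed under relabeling the items, and run it after a uniformly random
relabeling. This preserves FNPW and the properties of
Section~\ref{sec:formal}, and it does not decrease the worst-case ratio. We
may therefore assume that
\begin{equation}\label{eq:symmetry}
u(v\circ\sigma,O)=u(v,O)
\end{equation}
for every permutation $\sigma$ of the items that leaves the multiset $O$
unchanged.

\medskip\noindent{\em The profile.}
Let $a=\lfloor m^{1/8}\rfloor$ and $k=a^2$. For large $m$ we have $k\ge8d^2$.
Set aside $d^2$ pools of $a^4$ items each, and a set $J$ of $a^6$ fillers.
Divide the other items into groups of $a^3$ targets, with fewer than $a^3$
items left over. All groups use the same pools and the same $a^3$ codewords.
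For a group $\Lambda$, let $\kappa_\Lambda$ be the valuation of
Definition~\ref{def:steer}, and define
\[
\varphi_\Lambda(S)=\kappa_\Lambda(S)+60k\Big(1-(1-k^{-2})^{|S\cap J|}\Big),
\qquad
v_\Lambda(S)=\frac{63k}{\eps}\,\one_{S\ne\emptyset}+\varphi_\Lambda(S).
\]
The second term of $\varphi_\Lambda$ is $60k$ times the probability that $S$
meets a random subset of $J$, so it is a coverage valuation. Since
$\varphi_\Lambda\le63k$, we have $v_\Lambda\in\Theta_\eps$ and
$v_\Lambda(G)\le126k/\eps$. For each codeword $C$ in use, define the guard
\[
w_C(S)=|S|/a+a^3\,|S\cap P_{-C}| .
\]

Let $\mathcal B$ consist of all the $v_\Lambda$ and $n$ copies of every guard.
By~\eqref{eq:ladder}, for $N$ large enough (independently of $n$) there is a
$g<N$ with $\Delta_g\le1/a$ for all pairs $(v_\Lambda,w_C)$ at once. Fix such
an $N$, then an $n$ with $\eta\le1/a$ for every guard, and then such a $g$. We
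bound the welfare at $I_g$.

Fix a target $j$, with group $\Lambda$ and codeword $C$. Consider the test
profile for $j$ with $v=v_\Lambda$ and $w=w_C$. We drop the subscript
$\Lambda$. Let $\Gamma$ be the event that $|B|\le k^2/2$ and $H(B)\subseteq C$,
and let $\gamma=1-\Pr[\Gamma]$. Outside $\Gamma$ we have $w_C(B)\ge a^3/2$. By
Lemma~\ref{lem:test}(c),
\begin{equation}\label{eq:gamma}
\gamma\le\frac{2\,(126k/\eps+1)}{a^3}=O\Big(\frac1{\eps a}\Big).
\end{equation}
Let $B'=(B\cap\Lambda)-j$ and $\beta=\E[\,|B'|\,\one_\Gamma]/k$. The main step
is to show that $\beta$ is small.

\medskip\noindent{\em Exchanging two items.}
For each item $i$, let $c_i=\varphi(B)-\varphi(B-i)$. Let
$c=\sum_{\lambda\in B'}c_\lambda$. By submodularity,
$\sum_{i\in G}c_i\le\varphi(B)\le63k$.

Let $X$ be either $J$ or the union of the pools of $C$. Let $\sigma$ exchange a
target $\lambda\in\Lambda-j$ with an item $i\in X$. This permutation leaves
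$E_g+\mu_{j,g+1}$ unchanged. An agent of type $v\circ\sigma$ can report $v$,
so~\eqref{eq:symmetry} implies $\E[v(\sigma B)]\le\E[v(B)]$. Equivalently,
$\E[\varphi(\sigma B)]\le\E[\varphi(B)]$. Checking the four cases of whether
$\lambda$ and $i$ belong to $B$ shows that always
\[
\varphi(\sigma B)-\varphi(B)\ge
\one_{\lambda\in B}\,\varphi(i\mid B-\lambda)-c_\lambda-c_i .
\]
Take expectations, average over $i\in X$, and sum over $\lambda\in\Lambda-j$:
\begin{equation}\label{eq:swap}
\E\Big[\sum_{\lambda\in B'}\frac1{|X|}\sum_{i\in X}\varphi(i\mid B-\lambda)\Big]
\le\E[c]+\frac{63ka^3}{|X|}.
\end{equation}

First let $X=J$. On $\Gamma$, at least half of the fillers are outside $B$.
Each of these has marginal value $\frac{60}{k}(1-k^{-2})^{|B\cap J|}\ge30/k$.
So~\eqref{eq:swap} gives
\begin{equation}\label{eq:filler}
15\beta\le\E[c]+63/a .
\end{equation}

Next let $X$ be the union of the pools of $C$, so that $|X|=da^4$. Define
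\[
\Psi=\one_{|H(B)|<d}\sum_{\lambda\in B'}R(B-\lambda).
\]
If $|H(B)|<d$, then $B$ misses one of the $d$ pools of $C$. By
Lemma~\ref{lem:steer}(d), the left side of~\eqref{eq:swap} is at least
$\E[\Psi]/(2d^2)$. The right side is $\E[c]+63a/d$. Using $k=a^2\ge8d^2$, we
get
\begin{equation}\label{eq:pool}
\frac2k\,\E[\Psi]\le\frac12\,\E[c]+\frac{252d}{a}.
\end{equation}

\medskip\noindent{\em The other targets add little value.}
We claim that always
\begin{equation}\label{eq:pointwise}
c\le\frac2k\Psi+\frac{6|B'|}{k}\one_\Gamma+6r\,(1-\one_\Gamma).
\end{equation}
Note that $c_\lambda=\kappa(\lambda\mid B-\lambda)$ and $H(B-\lambda)=H(B)$ for
$\lambda\in B'$. There are three cases, each of which uses
Lemma~\ref{lem:steer}(a)--(c).
\begin{itemize}
\item Suppose that $|H(B)|<d$. The targets in $B'$ that are not close to $B$
contribute at most $2\Psi/k$. On $\Gamma$, no target in $B'$ is close.
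Otherwise fewer than $2r$ are close, and each contributes at most $3$.
\item Suppose that $|H(B)|\ge d$ and $\Gamma$ holds. No target in $B'$ is
close, so each contributes at most $2R(B-\lambda)/k\le6/k$.
\item Suppose that $|H(B)|\ge d$ and $\Gamma$ fails. By submodularity,
$c\le\kappa(B)-\kappa(B\setminus B')\le R(B\setminus B')\le3$.
\end{itemize}

Taking expectations in~\eqref{eq:pointwise} and using~\eqref{eq:pool} gives
$\E[c]\le504d/a+12\beta+12r\gamma$. We substitute this
into~\eqref{eq:filler} and use~\eqref{eq:gamma}:
\[
\beta\le\frac{189d}{a}+4r\gamma=O\Big(\frac{d}{\eps a}\Big).
\]

\medskip\noindent{\em Welfare.}
On the event $D$ we have $j\notin B$, so Lemma~\ref{lem:steer}(e) gives
\[
v(j\mid B)\ge3-\frac{6|B'|}{k}\one_\Gamma-3(1-\one_\Gamma).
\]
By Lemma~\ref{lem:test}(b), $3x-6\beta-3\gamma\le2x+1/a$. By
Lemma~\ref{lem:test}(a), $z_j\le6\beta+3\gamma+2/a=O(d/(\eps a))$.

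At $I_g$, the single-item bids on targets thus contribute $O(md/(\eps a))$.
Those on the other items contribute at most $2(d^2a^4+a^6+a^3)$. The bids
$v_\Lambda$ contribute at most $(m/a^3)\cdot126a^2/\eps$. The guards
contribute at most $m/a+a^3|P|=m/a+d^2a^7$. Since $a^8\le m$, the total is
$O(md^2/(\eps a))$. The optimal welfare is at least $m$, and $d^2=O(\log^6m)$.
\end{proof}

The remaining proofs use standard properties of $F_v$ for submodular
$v$~\cite{CCPV11}. It is linear in each coordinate, and its partial
derivatives are nonnegative and nonincreasing in every coordinate.
Consequently $t\mapsto F_v(t\one_G)$ is concave, and the marginal value of a
share or a ticket can only fall when the rest of the purchase grows.

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
Let $O$ be the other bids, and write $q_t=q_t(O)$. If $O$ is empty, then
$n_i=K$, $T_i=G$, all prices are $0$, and the lemma is clear. Otherwise $q_t$
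is the $(K-t+1)$-th highest share bid in $O$, and $O$ has $K-n_i$ winning
share bids. For $t\le n_i$, the bid $a_{it}$ is winning and $q_t$ is losing.
For $t>n_i$, it is the other way around. Hence
\begin{equation}\label{eq:vickrey}
a_{it}\ge q_t\quad(t\le n_i),\qquad a_{it}\le q_t\quad(t>n_i).
\end{equation}
This proves the first statement.

For the second, take an optimal purchase $(\ell,S)$, and suppose that
$j\in S\setminus T_i$. The price $\pi$ of ticket $j$ satisfies $\pi\ge b_{ij}$
and $\pi\ge2q_1$. We show that the ticket can be removed without loss.
\begin{itemize}
\item If $b_{ij}=f_i(0,\{j\})$, then its marginal value is at most $\pi$, and
we drop it.
\item Otherwise $f_i(1,\{j\})-f_i(1,\emptyset)=b_{ij}/2\le\pi/2$. If
$\ell\ge1$, then its marginal value is at most $\pi/2$, and again we drop it.
\item In the remaining case $\ell=0$, and we replace $(0,S)$ by $(1,S-j)$. The
value falls by at most $\pi/2$, because
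$f_i(0,S)\le f_i(1,S)\le f_i(1,S-j)+\pi/2$. The price falls by
$\pi-q_1\ge\pi/2$.
\end{itemize}
Repeating this step gives an optimal purchase with $S\subseteq T_i$. If it has
$\ell>n_i$, then its last share has marginal value at most
$a_{i\ell}\le q_\ell$, by~\eqref{eq:vickrey}. We drop such shares one at a
time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stfnpw}]
We treat both mechanisms together. At most $K$ shares are sold, and each ticket
is sold at most once. So the probabilities assigned for each item sum to at
most $1$, and the independent draw is feasible. Prices are nonnegative, and
the empty purchase is free. By Lemma~\ref{lem:quota}, $u(v,O)$ is the largest
utility of an offered purchase at the prices $\chi(\cdot,\cdot,O)$. This gives
every claimed property except FNPW.

Let the bids of a profile be partitioned into $O,Y,Z$. Let $O_i$ denote all
the bids other than $i$, and let $(\ell_i,S_i)$ be the purchase of $i\in Y$.
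The union of the bundles of $Y$ has the same distribution as the bundle from
the single purchase $(\sum_{i\in Y}\ell_i,\bigcup_{i\in Y}S_i)$. So it suffices
to show that
\begin{equation}\label{eq:nsaw}
\sum_{i\in Y}\chi(\ell_i,S_i,O_i)\ge
\chi\Big(\sum_{i\in Y}\ell_i,\ \bigcup_{i\in Y}S_i,\ O\Big).
\end{equation}
This is the NSAW condition of~\cite{GC12}, for purchases in place of bundles.
It is trivial if $O$ is empty, so assume otherwise. Ticket prices can only rise
when agents are added, which settles the ticket terms.

For the shares, fix $i\in Y$ and $1\le t\le\ell_i$. Let
$s=\sum_{h\in Y\setminus\{i\}}n_h$, so that $t+s\le K$. We claim that
$q_t(O_i)\ge q_{t+s}(O)$. The right side is the $(K-t-s+1)$-th highest share
bid in $O$. Since $O$ has at most $K-n_i-s\le K-t-s$ winning share bids, this
bid is losing. The $s$ winning share bids of $Y\setminus\{i\}$ are therefore at
least as high. Hence $O_i$ has at least $K-t+1$ share bids that are at least
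$q_{t+s}(O)$, which proves the claim.

Let $s_i=\sum_{h\in Y,\,h<i}\ell_h$. Then $s_i\le s$, so
$q_t(O_i)\ge q_{t+s_i}(O)$. As $i$ ranges over $Y$ and $t$ over
$1,\ldots,\ell_i$, the index $t+s_i$ takes each of the values
$1,\ldots,\sum_{i\in Y}\ell_i$ exactly once. Summing proves~\eqref{eq:nsaw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stratio}]
We first show that, for every agent $i$ and item $j$,
\begin{equation}\label{eq:three}
v_i(G)\le2Ka_{i1},\qquad
\sum_{j'\in G}b_{ij'}\le2Ka_{i1},\qquad
v_i(\{j\})\le2\max\{b_{ij},2a_{i1}\}.
\end{equation}
Let $\delta=\frac1{2K}$ and $\phi(t)=F_{v_i}(t\one_G)$. This function is
concave, with $\phi(0)=0$ and $\phi(\delta)=a_{i1}$. So both $\phi(1)$ and
$\phi'(\delta)$ are at most $\phi(\delta)/\delta=2Ka_{i1}$. The first
inequality follows. So does the second, because
$b_{ij'}\le\partial_{j'}F_{v_i}(\delta\one_G)$ and these derivatives sum to
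$\phi'(\delta)$. For the third, let $e=f_i(0,\{j\})=v_i(\{j\})/2$, and suppose
that $b_{ij}<e$. Then $e\le f_i(1,\{j\})=a_{i1}+b_{ij}/2<a_{i1}+e/2$, so
$e<2a_{i1}$.

Let $W_0$ and $W_1$ be the expected welfare of $\mathrm{ST}_0$ and
$\mathrm{ST}_1$. Then $W_0$ is the sum of the winning share bids. Let $q$ be
the lowest winning share bid, so that $mq\le K^2q\le KW_0$. Let
$b_j=\max_ib_{ij}$. Call agent $i$ a {\em shareholder} if $n_i\ge1$. The first
share bids of the shareholders sum to at most $W_0$. Every other agent $i$ has
$a_{i1}\le q$, and her first share would cost exactly $q$.

In an optimal allocation, we bound the value of a shareholder by $v_i(G)$, and
the value of any other agent by the sum of her values for her individual
items. By~\eqref{eq:three},
\begin{equation}\label{eq:opt}
\mathrm{OPT}\le2KW_0+2\sum_{j\in G}\max\{b_j,2q\}
\le6KW_0+2\sum_{j:\,b_j>2q}b_j .
\end{equation}

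We charge each item $j$ in the last sum to the agent $i$ with $j\in T_i$.
By~\eqref{eq:three}, the shareholders are charged at most $2KW_0$ in total.

Now let $i$ be another agent who is charged for some item $j$. For her, ticket
$j$ costs at least $2q$ and at most $b_{ij}\le f_i(0,\{j\})$. So $(0,\{j\})$ is
within her quota and gives nonnegative utility. If her best utility in
$\mathrm{ST}_1$ is $0$, then this purchase is optimal, and the tie-breaking
rule makes her pay at least $2q$. If her best utility is positive, then her
purchase is nonempty. It contains no share, so it contains a ticket, and again
she pays at least $2q$. By individual rationality, she contributes at least
$2q$ to $W_1$. By~\eqref{eq:three}, her total charge is at most
$2Ka_{i1}\le2Kq$. These agents are therefore charged at most $KW_1$ in total.

Substituting into~\eqref{eq:opt} gives
\[
\mathrm{OPT}\le10KW_0+2KW_1=12K\Big(\frac56W_0+\frac16W_1\Big).\qedhere
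\]
\end{proof}

\end{document}
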